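\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\un}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\GCB}{\mathrm{GCB}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Gaussian concentration without tail triviality\\ in lattice systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian concentration bound for a measure on $S^{\Z^d}$, with $S$ finite, does not force its tail $\sigma$-algebra to be trivial. We give two counterexamples in every dimension $d\ge1$. The first is shift-invariant, and its tail determines the whole configuration. The second is a mixture of two mutually singular Gibbs measures for a shift-invariant, uniformly summable potential of infinite range. For equilibrium states of uniformly summable potentials, which are both shift-invariant and Gibbs, we show that the bound does imply tail triviality.
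\end{abstract}

\tableofcontents

\section{Introduction and main result}

There are two familiar ways of saying that a random field is close to being independent. One is quantitative: an observable which is insensitive to each single spin has small fluctuations. The other is qualitative: an event which can be decided outside every finite set has probability zero or one. Product measures have both properties, by McDiarmid's inequality and Kolmogorov's zero-one law. This paper is about whether the first property implies the second.

Let $S$ be a finite set and $\Omega=S^{\Z^d}$. A probability measure $\mu$ on $\Omega$ satisfies a Gaussian concentration bound with constant $D$, or $\GCB(D)$, if
\begin{equation}\label{gcb}
\log\mu\big(\e^{F-\mu(F)}\big)\le D\,\|\delta F\|_2^2,
\qquad \|\delta F\|_2^2=\sum_{x\in\Z^d}\delta_x(F)^2,
\end{equation}
for all local functions $F$. Here $\delta_x(F)$ is the most that $F$ can change when the spin at $x$ is changed. K\"ulske \cite{Kul} proved this bound in Dobrushin's uniqueness regime.

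Chazottes, Moles, Redig and Ugalde \cite{CMRU} studied its consequences. They showed that a shift-invariant measure satisfying \eqref{gcb} is mixing, and that an equilibrium state satisfying \eqref{gcb} is the only equilibrium state of its potential. Chazottes, Gallo and Takahashi \cite[Theorem 2.1]{CGT} later strengthened mixing to the Bernoulli property. In dimension one this makes both one-sided tails trivial. It does not control the full tail $\sigma$-algebra, which is the one that decides whether a Gibbs measure is a pure phase. In \cite[Remark 2.2]{CMRU}, a positive answer to the following question is conjectured.
\begin{quote}
Does a Gaussian concentration bound imply tail triviality?
\end{quote}
The question arises there for shift-invariant measures and is interpreted for Gibbs measures. We answer it in each of these two classes and in their intersection.

\begin{maintheorem}
Let $d\ge1$.
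\begin{enumerate}
\item[(a)] If $|S|\ge2$, there is a shift-invariant probability measure on $\Omega$ which satisfies a Gaussian concentration bound and for which every Borel set agrees almost surely with a tail event. If $|S|\ge3$, the constant can be any prescribed $D>1/8$.

\item[(b)] Let $S=\{-1,1\}$. There is an absolute constant $D$ with the following property. For every $\varepsilon>0$, some shift-invariant uniformly summable potential of norm at most $\varepsilon$ has a unique equilibrium state $\mu$ and a Gibbs measure $\nu$, singular with respect to $\mu$, such that
\begin{equation}\label{close}
|\nu(F)-\mu(F)|\le\varepsilon\|\delta F\|_2\qquad\text{for all local }F.
\end{equation}
For each $0<\lambda<1$, the Gibbs measure $(1-\lambda)\mu+\lambda\nu$ satisfies $\GCB(D)$ and is not tail trivial.

\item[(c)] An equilibrium state of a shift-invariant uniformly summable potential is tail trivial whenever it satisfies a Gaussian concentration bound.
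\end{enumerate}
\end{maintheorem}

Thus the conjecture holds for measures which are both shift-invariant and Gibbs, and fails if either hypothesis is removed. The number $1/8$ is the optimal constant for independent fair coins. Part (a) says that a field can concentrate almost as well as these, although the spins outside any finite set determine those inside. Part (b) limits the uniqueness theorem of \cite{CMRU}. A Gibbs measure with Gaussian concentration need not be unique, and it need not even be extremal.

Let us explain the proofs. Both examples store information in checksums. The parity of $n$ spins can be reversed by flipping one of them, chosen uniformly. On average this changes $F$ by at most $n^{-1/2}\|\delta F\|_2$. Long parities are therefore almost invisible to \eqref{gcb}, while they can be read exactly from the configuration.

For (a), we insert checks on larger and larger scales. This idea goes back to the bilaterally deterministic processes of Ornstein and Weiss \cite{OW}. The difficulty is that changing a single input symbol changes a check at every scale that covers it, so the bounded differences inequality loses a constant factor at each step. We show that one layer of checks can be added at an arbitrarily small cost in $D$.

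For (b), we use a hierarchy in which each level is biased by a vote among many variables of the next level, in the spirit of Bramson and Kalikow \cite{BK}. Our variables are parities, and this is what gives \eqref{close}. That inequality bounds a distance of the kind studied in \cite{CCR}. The potential has multi-spin terms of unbounded size, so we also need a criterion for \eqref{gcb} which ignores the size of the terms. It is Proposition \ref{prop:criterion}.

Part (c) is the easy one. For finite-range potentials it also follows from the Bernoulli property and a theorem of den Hollander and Steif \cite{dHS}, by which a shift-invariant Markov field with the $K$-property has a trivial tail. We give a direct proof.

The potential in (b) has infinite range. We do not decide whether a non-extremal Gibbs measure of a shift-invariant finite-range potential can satisfy \eqref{gcb}.

\section{Setting}

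We write $\mathfrak B_\Lambda$ for the $\sigma$-algebra generated by the spins in $\Lambda\subset\Z^d$, and $\Lambda\Subset\Z^d$ when $\Lambda$ is finite. The shifts are denoted by $\theta_x$, and $\Lambda_n=[-n,n]^d\cap\Z^d$. A function is local if it is $\mathfrak B_\Lambda$-measurable for some $\Lambda\Subset\Z^d$. We put
\[
\delta_x(F)=\sup\{|F(\omega)-F(\omega')|:\ \omega_y=\omega'_y\text{ for all }y\ne x\},
\]
and $\|\delta F\|_p$ is the $\ell^p$ norm of this family.

\begin{definition}[Tail]
The tail $\sigma$-algebra is $\mathfrak T=\bigcap_{\Lambda\Subset\Z^d}\mathfrak B_{\Lambda^c}$. A probability measure is tail trivial if it takes only the values $0$ and $1$ on $\mathfrak T$. It is tail determined if every spin is almost surely equal to a $\mathfrak T$-measurable function.
\end{definition}

The bound $\GCB(D)$ passes to weak limits. By Markov's inequality it gives
\begin{equation}\label{dev}
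\mu\big(|F-\mu(F)|\ge u\big)\le2\exp\Big(-\frac{u^2}{4D\|\delta F\|_2^2}\Big).
\end{equation}
Product measures satisfy $\GCB(1/8)$, which is McDiarmid's inequality \cite[Theorem 6.2]{BLM}. We also use Hoeffding's lemma: if $|Y|\le s$, then $\log\E\,\e^{\lambda(Y-\E Y)}\le\lambda^2s^2/2$. The following elementary facts are proved in Appendix \ref{app:est}.

\begin{lemma}\label{lem:est}
\leavevmode
\begin{enumerate}
\item[(i)] Let $H$ be a bounded function of finitely many independent variables, and let $\E_i$ integrate the $i$-th one. If $\log\E_i\e^{H-\E_iH}\le c_i$ for all values of the other variables, then $\log\E\,\e^{H-\E H}\le\sum_ic_i$.
\item[(ii)] If $a_1,a_2\ge0$ and $\log\E\,\e^{\lambda Y_i}\le\lambda^2a_i^2$ for all $\lambda>0$ and $i=1,2$, then $\log\E\,\e^{Y_1+Y_2}\le(a_1+a_2)^2$.
\item[(iii)] If $|Y|\le s$ and $\E Y^2\le s^2/m$ with $m>1$, then $\log\E\,\e^{Y-\E Y}\le4s^2/\log m$.
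\end{enumerate}
\end{lemma}

By (i), a product of measures satisfying $\GCB(D)$ on disjoint sets of sites satisfies $\GCB(D)$. This will reduce both constructions to $d=1$.

\section{Gibbs measures and equilibrium states}

\subsection{Potentials and specifications}

Our reference is \cite{Geo}. A potential is a family of $\mathfrak B_A$-measurable functions $\Phi_A$, indexed by the nonempty sets $A\Subset\Z^d$. We denote by $\mathcal B_\Theta$ the space of shift-invariant potentials which are uniformly summable, meaning that
\[
\|\Phi\|=\sum_{A\ni0}\|\Phi_A\|_\infty<\infty.
\]
The specification $\gamma^\Phi_\Lambda(\omega|\eta)$ is the probability on $S^\Lambda$ proportional to
\[
\exp\Big(-\sum_{A\cap\Lambda\ne\emptyset}\Phi_A(\omega_\Lambda\eta_{\Lambda^c})\Big).
\]
Gibbs measures are the measures with these conditional probabilities, and equilibrium states are the shift-invariant Gibbs measures. If $\mu$ is a Gibbs measure, then so is almost every conditional measure $\mu(\cdot|\mathfrak T)(\omega)$, and $\mu$ is extremal exactly when it is tail trivial \cite[Chapter 7]{Geo}.

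\begin{theorem}[{\cite[Main Theorem and Proposition 2.2]{CMRU}}]\label{thm:cmru}
If an equilibrium state of $\Phi\in\mathcal B_\Theta$ satisfies a Gaussian concentration bound, then $\Phi$ has no other equilibrium state.
\end{theorem}

\subsection{GCB implies tail triviality for equilibrium states}

\begin{proof}[Proof of part (c)]
Let $\mu$ be an equilibrium state of $\Phi\in\mathcal B_\Theta$ satisfying $\GCB(D)$. Let $r_n$ be the sum of $\|\Phi_A\|_\infty$ over the sets $A$ which meet both $\Lambda_n$ and its complement. Uniform summability gives $r_n=o(|\Lambda_n|)$.

Changing the boundary condition multiplies $\gamma^\Phi_{\Lambda_n}$ by at most $\e^{4r_n}$. Hence every Gibbs measure $\nu$ satisfies $\nu\le\e^{4r_n}\mu$ on $\mathfrak B_{\Lambda_n}$. For $\mathfrak B_{\Lambda_n}$-measurable $F$ and real $\lambda$, Jensen's inequality gives
\[
\lambda(\nu(F)-\mu(F))\le4r_n+D\lambda^2\|\delta F\|_2^2.
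\]
Optimizing in $\lambda$, we get $(\nu(F)-\mu(F))^2\le16Dr_n\|\delta F\|_2^2$.

Now let $f$ be $\mathfrak B_{\Lambda_k}$-measurable. Put $a_x=\nu(f\circ\theta_x)-\mu(f)$ for $x\in\Lambda_n$, and $F=\sum_{x\in\Lambda_n}a_x\,f\circ\theta_x$. Then $\nu(F)-\mu(F)=\|a\|_2^2$, and $\|\delta F\|_2\le\|\delta f\|_1\|a\|_2$ by Young's inequality. Therefore
\[
\sum_{x\in\Lambda_n}\big(\nu(f\circ\theta_x)-\mu(f)\big)^2\le16D\,\|\delta f\|_1^2\,r_{n+k}.
\]
Apply this to $\nu=\mu(\cdot|\mathfrak T)(\omega)$ and integrate over $\omega$. Since $\mu$ and $\mathfrak T$ are shift-invariant, the left side becomes $|\Lambda_n|\Var_\mu(\mu(f|\mathfrak T))$. Letting $n\to\infty$ shows that $\mu(f|\mathfrak T)$ is almost surely constant. So $\mathfrak T$ is independent of every cylinder, hence of itself.
\end{proof}

\subsection{A sufficient condition for GCB}

The next result is used only in Section \ref{sec:gibbs}. Unlike the usual form of Dobrushin's condition, its hypothesis contains no factor $|A|-1$. The proof is in Appendix \ref{app:crit}.

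\begin{proposition}\label{prop:criterion}
Let $V$ be finite, and let $\rho$ be the probability on $\{-1,1\}^V$ proportional to $\exp(\sum_{A\subset V}\psi_A)$, where $\psi_A$ depends only on the spins in $A$. Suppose that $\sum_{A\ni x}\|\psi_A\|_\infty\le1/4$ for every $x\in V$. Then $\Var_\rho(F)\le\|\delta F\|_2^2$ for all $F$, and $\rho$ satisfies $\GCB(28)$.
\end{proposition}

\section{A shift-invariant measure determined by its tail}

\subsection{An abstract result}

In this section we identify $S$ with the cyclic group $\Z/|S|\Z$.

\begin{definition}[Admissible process]
An $S$-valued process $X=(X_x)_{x\in\Z}$ is admissible if $X_x=\varphi(U_{x-R},\dots,U_{x+R})$ for some i.i.d.\ sequence $U$, some finite $R$ and some measurable $\varphi$, and if there is $N$ such that $X$ almost surely has no run of more than $N$ zeros.
\end{definition}

\begin{theorem}\label{thm:abstract}
Let $X$ be an admissible process satisfying $\GCB(D)$, and let $\varepsilon>0$. There is a tail determined process $X^\infty$, jointly stationary with $X$, which satisfies $\GCB(D+\varepsilon)$ and $\Prob(X^\infty_0\ne X_0)\le\varepsilon$.
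\end{theorem}

\begin{proof}[Proof of part (a)]
If $|S|\ge3$, apply the theorem to independent uniform symbols in $\{1,2\}$, for which $D=1/8$. If $|S|=2$, take fair bits $U$ and put $X_x=0$ exactly when $(U_x,U_{x+1})=(0,1)$. This process never has two consecutive zeros, and it satisfies $\GCB(1/2)$ by McDiarmid's inequality applied to $U$.

For $d\ge2$, place independent copies of $X^\infty$ on the lines parallel to the first axis. The constant is unchanged, and each spin is still determined by the tail of its own line.
\end{proof}

Theorem \ref{thm:abstract} is obtained by repeating the following step.

\begin{proposition}\label{prop:step}
Let $X$ be admissible and satisfy $\GCB(D)$. Let $k\ge1$ and $\eta>0$. Using $X$ and new independent randomness, one can build an admissible process $X'$, jointly stationary with $X$, such that:
\begin{enumerate}
\item[(i)] $\Prob(X'_0\ne X_0)\le\eta$;
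\item[(ii)] there are an event $C$, determined by the new randomness, with $\Prob(C)\ge1/100$, and a local function $g:S^\Z\to S\cup\{?\}$ which ignores the coordinates in $[-k,k]$, such that outside an event of probability at most $\eta$,
\[
g(X')=X'_0\ \text{ on }C,\qquad g(X')={?}\ \text{ off }C;
\]
\item[(iii)] $X'$ satisfies $\GCB(D+\eta)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:abstract}]
Put $X^0=X$ and $\Delta_0=\{0\}$. Obtain $X^k$, $C_k$ and $g_k$ from $X^{k-1}$ by the proposition, with parameters $k$ and $\eta_k=2^{-k}\min(\varepsilon,1/|\Delta_{k-1}|)$. Let $\Delta_k$ be the union of $\Delta_{k-1}$ and the dependence set of $g_k$.

By the Borel--Cantelli lemma, each coordinate of $X^k$ is eventually constant. The limit $X^\infty$ satisfies $\GCB(D+\varepsilon)$ and $\Prob(X_0^\infty\ne X_0)\le\varepsilon$. It differs from $X^k$ somewhere in $\Delta_k$ with probability at most $|\Delta_k|\sum_{i>k}\eta_i\le2^{-k}$.

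Hence, almost surely and for all large $k$, the value $g_k(X^\infty)$ is $X_0^\infty$ if $C_k$ occurs and is $?$ otherwise. The events $C_k$ are independent, so infinitely many of them occur. Thus $X_0^\infty$ is the eventual value of those $g_k(X^\infty)$ which are not $?$. This value is tail measurable. The other coordinates follow by stationarity.
\end{proof}

\subsection{One layer of checks}

We construct $X'$ and prove (i) and (ii) of Proposition \ref{prop:step}. Let $U,R,N$ be as in the definition of admissibility. Put
\[
\ell=k+1,\qquad N'=(\ell+1)(N+1),\qquad L=\ell m.
\]
The integer $m$ will tend to infinity, with everything else fixed. We assume $L\ge\max(N'+2,2R)$. The new randomness consists of independent variables $V_z$ and $W_{z,a}$, for $z\in\Z$ and $0\le a<\ell$. Each $V_z$ is Bernoulli with mean $1/L$, and each $W_{z,a}$ is uniform on $\{0,\dots,m-1\}$.

Call $z$ a \emph{centre} if $V_z=1$. Its \emph{flag} is the interval $[z-N'-2,z-1]$. A centre is \emph{active} if no other centre lies within distance $2L$. An active centre has a \emph{zone} $[z,z+L)$, divided into the \emph{classes}
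\[
K_{z,a}=\{z+a+i\ell:0\le i<m\},\qquad 0\le a<\ell.
\]
Zones are pairwise disjoint and meet no flag. We obtain $X'$ from $X$ in two operations.
\begin{enumerate}
\item Write $1$ at both endpoints of every flag, and $0$ at all other sites which lie in a flag.
\item In each class $K_{z,a}$, \emph{correct} the symbol at the site $z+a+\ell W_{z,a}$ so that the sum over the class becomes zero.
\end{enumerate}
Then $X'$ is a shift-equivariant function, of finite range, of the i.i.d.\ sequence $(U,V,W)$. Also $\Prob(X'_0\ne X_0)\le(N'+2)/L+1/m$, which gives (i).

A run of zeros of $X'$ which meets a flag lies strictly between the endpoints of that flag, so it has length at most $N'$. A run which meets no flag meets at most one zone, since each zone is preceded by a flag. It contains at most $\ell$ corrected sites, so its length is at most $(\ell+1)N+\ell<N'$. Hence $X'$ is admissible.

It also follows that if $X'$ vanishes on $[z-N'-1,z-2]$, then $z$ is a centre. The converse holds when the flag of $z$ meets no other flag.

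Let $C$ be the event that $0$ lies in a zone. It depends only on the centres in $[-3L,3L]$, and
\[
\Prob(C)=(1-1/L)^{4L}\longrightarrow\e^{-4}>1/100.
\]
The function $g$ declares $z\in[-3L,3L]$ to be a centre when $[z-N'-1,z-2]$ avoids $[-k,k]$ and carries only zeros. All these declarations are right unless the flag of a centre in $[-3L,3L]$ meets another flag or meets $[-k,k]$. That event has probability $O(1/L)$.

If the declared centres place $0$ in a zone, $g$ returns minus the sum of the other symbols in the class of $0$. These sit at distance at least $\ell>k$ from $0$. Otherwise $g$ returns $?$. This proves (ii) for large $m$.

\subsection{The checks almost preserve the constant}

We prove (iii). Fix a local $F$ and write $\delta_x=\delta_x(F)$. For $K\subset\Z$, let $\|\delta\|_K^2=\sum_{x\in K}\delta_x^2$. Put
\[
H_0=F(X'),\qquad H_1=\E(H_0|U,V),\qquad H_2=\E(H_0|U).
\]
These depend on finitely many of the independent variables. We integrate out $W$, $V$ and $U$ in turn, using Lemma \ref{lem:est}(i) each time.

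\medskip\noindent\emph{Step 1: the corrected sites.}
Fix $U$, $V$, a class $K=K_{z,a}$, and all the $W$ variables except $W_{z,a}$. Let $Y$ be $H_0$ minus the value it would take if $K$ were left uncorrected. Then $|Y|\le\delta_x$, where $x$ is uniform in $K$. So $|Y|\le\|\delta\|_K$ and $\E Y^2\le\|\delta\|_K^2/m$. The classes are disjoint, and Lemma \ref{lem:est}(iii) gives
\begin{equation}\label{s1}
\log\E\big(\e^{H_0-H_1}\big|U,V\big)\le\frac4{\log m}\|\delta F\|_2^2.
\end{equation}

\noindent\emph{Step 2: the centres.}
Changing $V_z$ affects only the sites of the flag of $z$ and the corrections within distance $3L$ of $z$. For either value of $V_z$, a given site is chosen for correction with probability at most $1/m$. So $H_1$ changes by at most
\[
a_z=\sum_{x=z-N'-2}^{z-1}\delta_x+\frac2m\sum_{|x-z|\le3L}\delta_x.
\]
Young's inequality gives $\|a\|_2\le(N'+2+14\ell)\|\delta F\|_2$. Apply Lemma \ref{lem:est}(iii) to $H_1-H_1|_{V_z=0}$, which is nonzero with probability at most $1/L$. We obtain
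\begin{equation}\label{s2}
\log\E\big(\e^{H_1-H_2}\big|U\big)\le\frac{4(N'+2+14\ell)^2}{\log L}\|\delta F\|_2^2.
\end{equation}

\noindent\emph{Step 3: the original process.}
Partition $\Z$ into intervals $I$ of length $L$, and treat each $U_I$ as one variable. Let $\partial I$ be the set of $x$ such that $[x-R,x+R]$ meets both $I$ and $I^c$. It has at most $4R$ sites. By averaging over the $L$ translates of the partition, we can choose it so that
\[
\sum_I\|\delta\|_{\partial I}^2\le\frac{4R}L\|\delta F\|_2^2.
\]

Let $X^{(I)}$ be obtained from $X'$ by undoing the corrections in all zones which meet $I\cup\partial I$, and then writing $0$ on $\partial I$. Put $H_I=\E(F(X^{(I)})|U)$. If $I^+$ is the set of the $5L$ sites within distance $2L$ of $I$, then
\[
|H_2-H_I|\le b_I:=\sum_{x\in\partial I}\delta_x+\frac1m\sum_{x\in I^+}\delta_x.
\]
Each site lies in five of the sets $I^+$. By the Cauchy--Schwarz inequality,
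\[
\sum_Ib_I^2\le\zeta^2\|\delta F\|_2^2,\qquad\text{where }\ \zeta^2=\frac{32R^2}L+\frac{50\ell}m.
\]

Now fix $U$ outside $I$. For given $V$ and $W$, the configuration $X^{(I)}$ depends on $U_I$ only through the symbols $X_x$ with $x\in I\setminus\partial I$. Each of these is either kept in place or overwritten by a flag. Thus $H_I$ is a function of $X_{I\setminus\partial I}$ with oscillations at most $\delta_x$.

The vector $X_{I\setminus\partial I}$ depends only on $U_I$, so fixing the other variables has not changed its law. Hence $\GCB(D)$ applies to every multiple of $H_I$. Hoeffding's lemma applies to $H_2-H_I$. With $\E_I$ denoting integration over $U_I$, Lemma \ref{lem:est}(ii) gives
\[
\log\E_I\e^{H_2-\E_IH_2}\le\big(\sqrt D\,\|\delta\|_I+b_I\big)^2.
\]
Summing over $I$ and using Minkowski's inequality, we get
\begin{equation}\label{s3}
\log\E\,\e^{H_2-\E H_2}\le(\sqrt D+\zeta)^2\|\delta F\|_2^2.
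\end{equation}

The sum of the constants in \eqref{s1}, \eqref{s2} and \eqref{s3} is a concentration constant for $X'$. It does not depend on $F$, and it tends to $D$ as $m\to\infty$. Proposition \ref{prop:step} is proved. \qed

\section{A non-extremal Gibbs measure with Gaussian concentration}\label{sec:gibbs}

We prove part (b). Until the last paragraph, $d=1$. Configurations are denoted by $\sigma\in\{-1,1\}^\Z$. It is enough to fix $0<\varepsilon\le1/12$ and find a potential of norm at most $2\varepsilon$ with the other stated properties.

\subsection{The potential}

Let $N$ be a large integer. Put $n_1=N$ and $q_1=1$, and for $j\ge1$ define
\[
n_{j+1}=n_j^5,\qquad q_{j+1}=4n_j^3q_j,\qquad M_j=\frac{q_{j+2}}{2q_j}=8n_j^{18},
\]
\[
\varepsilon_j=2^{-j}\varepsilon,\qquad \tau_j=\tfrac12\tanh(\varepsilon_{j+1}/2),\qquad p_j=\e^{-\sqrt{n_j}}.
\]
For large $N$ we have $\tau_j\ge n_j^{-1/8}\ge2/n_j$ for all $j$. Since $M_j$ and $n_{j+1}$ are polynomial in $n_j$, we may also assume that, for all $j\ge1$,
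\begin{gather}
M_j\Big(2\e^{-n_j\tau_j^2/8}+n_j4^{1-n_{j+1}}+4\sum_{i>j}p_i\Big)\le\frac{p_j}2,\label{N1}\\
2^{-n_j}+n_j\sum_{i\ge\max(1,j-1)}p_i\le\frac1{n_j}.\label{N2}
\end{gather}

Choose a set $P_j\subset q_j\{1,\dots,n_j^3\}$ of $n_j$ elements whose nonzero differences are all distinct. Such a set exists: repeatedly select the least positive integer which is not of the form $a+b-c$ with $a,b,c$ already selected, and multiply the result by $q_j$.

A \emph{block of level $j$} is a translate $x+P_j$. Define the parities and their averages
\[
\chi_{j,x}=\prod_{u\in x+P_j}\sigma_u,\qquad
T_{j,x}=\frac1{n_j}\sum_{u\in x+P_j}\chi_{j+1,u}.
\]
A \emph{progression of generation $j$} and its \emph{window} are the sets
\[
A_{j,x}=\{x+iq_j:0\le i<2M_j\},\qquad I_{j,x}=\{x+iq_j:0\le i<M_j\}.
\]
Since $\max P_j+\max P_{j+1}\le M_jq_j$, the event
\[
E_{j,x}=\big\{\chi_{j,z}=1\text{ and }T_{j,z}\ge\tau_j\text{ for some }z\in I_{j,x}\big\}
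\]
depends only on the spins in $A_{j,x}$. Our potential is
\[
\Phi_{A_{j,x}}=-\frac{\varepsilon_j}{M_j}\un_{E_{j,x}}\qquad(j\ge1,\ x\in\Z),
\]
with $\Phi_A=0$ for all other sets. It is shift-invariant, and $\|\Phi\|\le2\sum_j\varepsilon_j=2\varepsilon$.

If $T_{j,z}$ reaches its threshold at an isolated site $z$, the $M_j$ windows containing $z$ together reward the event $\chi_{j,z}=1$ by $\varepsilon_j$. In this way a bias of the parities of level $j+1$ induces a bias at level $j$. The measure $\nu$ will carry such a bias along the tree
\[
\Gamma_1=\{0\},\qquad\Gamma_{j+1}=\Gamma_j+P_j.
\]
By induction, $\Gamma_{j+1}\subset[q_j,q_{j+1})$ and $|\Gamma_j|=n_1\cdots n_{j-1}\le n_j^{1/4}$. In particular the points of $\Gamma_j$ are distinct modulo $q_j$.

Call the block $y+P_j$ \emph{planted} if $y\in\Gamma_j$. Call the progression $A_{j,x}$ \emph{marked} if its window meets $\Gamma_j$, necessarily in a single point. We record three geometric facts.
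\begin{enumerate}
\item[(G1)] A block of level $k$ shares at most one site with any other block, and with any progression of generation at most $k-2$.
\item[(G2)] The planted blocks are pairwise disjoint, and those of level $k$ partition $\Gamma_{k+1}$. An unplanted block of level $k$ has at most one site in $\Gamma_{k+1}$.
\item[(G3)] The $n_j$ blocks whose parities occur in $T_{j,z}$ are pairwise disjoint.
\end{enumerate}
For two blocks of the same level, (G1) is the choice of $P_k$. In the other cases, the diameter of one set is smaller than the spacing of the other. For (G2), a block of level $k$ lies in one residue class modulo $q_k$, and this class contains at most one planted block of level $k$. Finally, (G3) holds because the points of $P_j$ are distinct modulo $q_{j+1}$.

\subsection{An auxiliary system}

Fix $J\ge1$ and work on the cycle $\Z/q_{J+3}\Z$, using only generations $j\le J$ and levels $k\le J+1$. All the spacings divide the length of the cycle, and all the sets have diameter less than a quarter of it. So (G1)--(G3) remain valid. All estimates below are uniform in $J$.

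We remove the marked progressions and bias the planted blocks directly. For $t\in[0,1]$, let $\rho_t$ be the probability proportional to $\exp(\sum\psi)$, where the \emph{terms} $\psi$ are
\[
\frac{\varepsilon_j}{M_j}\un_{E_{j,x}}\quad(A_{j,x}\text{ unmarked}),
\qquad t\varepsilon_k\un_{\{\chi_{k,y}=1\}}\quad(y\in\Gamma_k).
\]
We identify each term with its progression or block. The norms of the terms containing a given site add up to at most $3\varepsilon\le1/4$. By Proposition \ref{prop:criterion},
\begin{equation}\label{rhogcb}
\rho_t\text{ satisfies }\GCB(28),\qquad\Var_{\rho_t}(F)\le\|\delta F\|_2^2.
\end{equation}

The averages $T_{j,z}$ depend on too many spins for \eqref{rhogcb} to control them. For these we use an Edwards--Sokal coupling \cite{ES}. Given $\sigma\sim\rho_t$, declare each term \emph{open} independently with probability $1-\e^{-\psi(\sigma)}$, which is at most $\psi(\sigma)$. Conditioning a term to be closed removes its factor $\e^\psi$ from the weight of $\sigma$. Conditioning it to be open replaces this factor by $\e^\psi-1$.

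Fix a level $k$. Let $\xi_k$ record the states of all terms other than the planted blocks of level $k$. A site is \emph{$k$-free} if it lies in no open term recorded in $\xi_k$. A recorded term is \emph{thin} unless it is a progression of generation at least $k-1$. For $B=x+P_k$, define
\[
(B^\circ,m_{k,x})=
\begin{cases}
\big(B,\ \tanh(t\varepsilon_k/2)\big)&\text{if $B$ is planted},\\
\big(B\setminus\Gamma_{k+1},\ 0\big)&\text{otherwise}.
\end{cases}
\]
By (G2), $|B^\circ|\ge n_k-1$.

\begin{lemma}\label{lem:free}
\leavevmode
\begin{enumerate}
\item[(i)] A subset $B'$ of a block of level $k$ is covered by open thin terms with probability at most $4^{-|B'|}$.
\item[(ii)] Fix $\xi_k$ and a family of disjoint blocks of level $k$. Suppose that a $k$-free site has been chosen in $B^\circ$ for each block $B$ of the family. Given $\xi_k$ and all the other spins, the parities $\chi_{k,x}$ of these blocks are independent, with means $m_{k,x}$.
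\end{enumerate}
\end{lemma}

\begin{proof}
By (G1), a thin term contains at most one site of $B'$. Given $\sigma$, the sites of $B'$ are therefore covered independently, each with probability at most $1/4$. This proves (i).

For (ii), the conditional weight does not depend on the chosen spin of an unplanted block. It depends on the chosen spin of a planted block only through the factor $\exp(t\varepsilon_k\un_{\{\chi_{k,x}=1\}})$ of that block. Flipping a chosen spin reverses exactly one parity in the family.
\end{proof}

\subsection{Free sites imply reliable averages}

Let $\overline T_{j,z}=n_j^{-1}\sum_{u\in z+P_j}m_{j+1,u}$. By (G2),
\begin{equation}\label{means}
\overline T_{j,z}=\tanh(t\varepsilon_{j+1}/2)\ \text{ if }z\in\Gamma_j,\qquad
0\le\overline T_{j,z}\le\frac1{n_j}\le\frac{\tau_j}2\ \text{ otherwise}.
\end{equation}
Define the error event
\[
\mathcal E_{j,x}=\big\{|T_{j,z}-\overline T_{j,z}|\ge\tau_j/2\text{ for some }z\in I_{j,x}\big\}.
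\]

\begin{lemma}\label{lem:rare}
For all $t\in[0,1]$, $j\le J$ and $x$, we have $\rho_t(\mathcal E_{j,x})\le p_j$. An unmarked progression of generation $j$ is open with probability at most $\varepsilon_jp_j/M_j$.
\end{lemma}

\begin{proof}
Put $s_j=\max_x\rho_t(\mathcal E_{j,x})$. For an unmarked progression, \eqref{means} gives $E_{j,x}\subset\mathcal E_{j,x}$. So it is open with probability at most $\varepsilon_js_j/M_j$, and it suffices to show that $s_j\le p_j$.

Fix $j$ and $x$, and take $k=j+1$. We exclude two events determined by $\xi_k$.

The first is that an open progression of generation at least $j$ meets $A_{j,x}$. This set meets at most $4M_j$ progressions of generation $j$, and at most $4M_jM_i$ of generation $i>j$. The probability is therefore at most
\[
4\varepsilon_js_j+4M_j\sum_{j<i\le J}s_i.
\]
The second is that open thin terms cover $B^\circ$ for one of the blocks $B=u+P_k$ with $u\in I_{j,x}+P_j$. By Lemma \ref{lem:free}(i), it has probability at most $M_jn_j4^{1-n_{j+1}}$.

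All these blocks lie in $A_{j,x}$. If neither event occurs, each of them has a $k$-free site in $B^\circ$. By (G3) and Lemma \ref{lem:free}(ii), each $T_{j,z}$ with $z\in I_{j,x}$ is then, given $\xi_k$, an average of $n_j$ independent signs, and its mean is $\overline T_{j,z}$. Hoeffding's inequality and a union bound give
\[
s_j\le4\varepsilon_js_j+M_j\Big(2\e^{-n_j\tau_j^2/8}+n_j4^{1-n_{j+1}}+4\sum_{j<i\le J}s_i\Big).
\]
Since $4\varepsilon_j\le1/2$, downward induction from $j=J$ and \eqref{N1} give $s_j\le p_j$.
\end{proof}

\subsection{The bias is almost invisible}

\begin{lemma}\label{lem:dist}
For every $F$, we have $|\rho_1(F)-\rho_0(F)|\le N^{-1/4}\|\delta F\|_2$.
\end{lemma}

\begin{proof}
We may assume $\|\delta F\|_2=1$. Fix $t$ and a planted block $B=y+P_k$. The set $B'=\{v\in B:\delta_v(F)^2\le2/n_k\}$ has at least $n_k/2$ sites. Let $\mathcal N$ be the event, determined by $\xi_k$, that none of them is $k$-free.

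If $\mathcal N$ occurs, either open thin terms cover $B'$, or an open progression of some generation $i\ge k-1$ meets $B$. At most $2n_kM_i$ progressions of generation $i$ meet $B$. Lemmas \ref{lem:free}(i) and \ref{lem:rare}, together with \eqref{N2}, give $\Prob(\mathcal N)\le1/n_k$.

Write
\[
\Cov_{\rho_t}(F,\chi_{k,y})=\E\big[(F-\rho_t(F))(\chi_{k,y}-m_{k,y})\big].
\]
By the Cauchy--Schwarz inequality and \eqref{rhogcb}, the event $\mathcal N$ contributes at most $2n_k^{-1/2}$ in absolute value.

Off $\mathcal N$, let $v$ be the first $k$-free site of $B'$, and condition on $\xi_k$ and on all spins but $\sigma_v$. By Lemma \ref{lem:free}(ii), $\chi_{k,y}-m_{k,y}$ has conditional mean zero. The conditional expectation of the product is thus a conditional covariance. Its absolute value is at most $\delta_v(F)/2\le n_k^{-1/2}$.

Altogether $|\Cov_{\rho_t}(F,\chi_{k,y})|\le3n_k^{-1/2}$, and so
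\[
\Big|\frac{d}{dt}\rho_t(F)\Big|
=\Big|\sum_{k\le J+1}\frac{\varepsilon_k}2\sum_{y\in\Gamma_k}\Cov_{\rho_t}(F,\chi_{k,y})\Big|
\le\frac32\sum_k\varepsilon_kn_k^{-1/4}\le N^{-1/4}.\qedhere
\]
\end{proof}

\subsection{Back to the shift-invariant potential}

From now on $t\in\{0,1\}$. For $j\le J$, put
\[
R_j=\frac{\varepsilon_j}{M_j}\sum_{x:\,A_{j,x}\text{ marked}}\un_{E_{j,x}}
-t\varepsilon_j\sum_{y\in\Gamma_j}\un_{\{\chi_{j,y}=1\}},
\]
and define
\[
R=\sum_{j\le J}R_j,\qquad f_t=\frac{\e^R}{\rho_t(\e^R)},\qquad\nu_{J,t}=f_t\,\rho_t.
\]
This restores the marked progressions and removes the bias at all levels up to $J$. Thus $\nu_{J,0}$ is the Gibbs distribution on the cycle for the first $J$ generations of $\Phi$, and it is invariant under rotations. The measure $\nu_{J,1}$ differs from it only by the terms of the planted blocks of level $J+1$, which lie in $[q_{J+1},q_{J+2})$.

\medskip\noindent\emph{The densities are close to one.}
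Let $G_j$ be the event that $\mathcal E_{j,x}$ fails for all the $M_j|\Gamma_j|$ marked progressions of generation $j$. By Lemma \ref{lem:rare},
\begin{equation}\label{Gj}
\rho_t(G_j^c)\le M_jn_j^{1/4}p_j.
\end{equation}
On $G_j$, consider a site $z$ in the window of one of these progressions. By \eqref{means}, $T_{j,z}\ge\tau_j$ holds exactly when $t=1$ and $z\in\Gamma_j$. Each point of $\Gamma_j$ lies in $M_j$ windows, so $R_j=0$ on $G_j$.

In all cases $|R_j|\le\varepsilon_jn_j^{1/4}$. If $j$ is the largest index for which $G_j$ fails, then $|R|\le n_j^{1/4}$. Consequently
\[
\rho_t\big((\e^R-1)^2\big)\le\sum_{j\ge1}M_jn_j^{1/4}\exp\big(2n_j^{1/4}-n_j^{1/2}\big),
\]
which tends to zero as $N\to\infty$. We now fix $N$ so large that $N^{-1/4}\le\varepsilon/3$ and $\|f_t-1\|_{L^2(\rho_t)}\le\varepsilon/3$, for all $J$ and both values of $t$.

\medskip\noindent\emph{Distance and concentration.}
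By \eqref{rhogcb}, $|\nu_{J,t}(F)-\rho_t(F)|\le(\varepsilon/3)\|\delta F\|_2$. With Lemma \ref{lem:dist}, this gives
\begin{equation}\label{closeJ}
|\nu_{J,1}(F)-\nu_{J,0}(F)|\le\varepsilon\|\delta F\|_2.
\end{equation}
Moreover, every event $E$ satisfies
\begin{equation}\label{CS}
\nu_{J,t}(E)\le2\rho_t(E)^{1/2}.
\end{equation}
Suppose that $\|\delta F\|_2=1$. From \eqref{dev}, \eqref{rhogcb}, \eqref{CS} and Lemma \ref{lem:dist} we get
\[
\nu_{J,t}\big(|F-\rho_0(F)|\ge u+1\big)\le2\sqrt2\,\e^{-u^2/224}\qquad(u>0).
\]
The centring is the same for both values of $t$, so the bound holds for every mixture of $\nu_{J,0}$ and $\nu_{J,1}$. A Gaussian tail bound about any constant implies $\log\E\,\e^{\lambda(F-\E F)}\le D\lambda^2$ for all $\lambda$, where $D$ depends only on the constants in the tail bound \cite[Proposition 2.5.2 and Lemma 2.6.8]{Ver}. Hence all these mixtures satisfy $\GCB(D)$ with an absolute constant $D$.

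\medskip\noindent\emph{The infinite-volume limit.}
Regard configurations on the cycle as periodic configurations on $\Z$. Along a subsequence of $J\to\infty$, the measures $\nu_{J,0}$ and $\nu_{J,1}$ converge weakly to measures $\mu$ and $\nu$.

Fix $\Lambda\Subset\Z$ and a local function $f$. For large $J$, the planted blocks of level $J+1$ avoid $\Lambda$. Then $\nu_{J,t}(f)=\nu_{J,t}(\gamma^J_\Lambda f)$, where $\gamma^J$ is the specification of the first $J$ generations of $\Phi$. The functions $\gamma^J_\Lambda f$ converge uniformly to the continuous function $\gamma^\Phi_\Lambda f$. So $\mu$ and $\nu$ are Gibbs measures for $\Phi$.

Inequality \eqref{closeJ} passes to the limit and gives \eqref{close}. Likewise, $(1-\lambda)\mu+\lambda\nu$ satisfies $\GCB(D)$ for all $\lambda\in[0,1]$. Since $\mu$ is shift-invariant, it is the unique equilibrium state by Theorem \ref{thm:cmru}.

Choose $y_j\in\Gamma_j$ for each $j$. By \eqref{Gj} and \eqref{CS}, both $\mu(T_{j,y_j}\ge\tau_j)$ and $\nu(T_{j,y_j}<\tau_j)$ are at most $2(M_jn_j^{1/4}p_j)^{1/2}$, which is summable. So the event
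\[
\{T_{j,y_j}\ge\tau_j\text{ for all large }j\}
\]
has probability $0$ under $\mu$ and $1$ under $\nu$. It is a tail event, because $T_{j,y_j}$ depends only on sites in $[q_{j+1},\infty)$. Its probability under $(1-\lambda)\mu+\lambda\nu$ is $\lambda$. This proves part (b) for $d=1$.

For $d\ge2$, let $\Phi$ act on each line parallel to the first axis. Compare the product of copies of $\mu$ with the same product in which one factor is replaced by $\nu$. Both are Gibbs measures, and the tail event above separates them. Their mixtures are products of measures satisfying $\GCB(D)$. Inequality \eqref{close} persists, since integrating out the other lines does not increase oscillations. Theorem \ref{thm:cmru} again gives uniqueness of the equilibrium state. \qed

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:est}}\label{app:est}

(i) Let $\E_{>i}$ integrate the variables after the $i$-th. Then $H-\E H$ is the sum of the martingale differences $d_i=\E_{>i}(H-\E_iH)$. By Jensen's inequality, $\E_i\e^{d_i}\le\E_{>i}\E_i\e^{H-\E_iH}\le\e^{c_i}$. Now integrate the variables in decreasing order.

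(ii) Use H\"older's inequality with exponents $(a_1+a_2)/a_1$ and $(a_1+a_2)/a_2$. The case $a_1a_2=0$ follows by taking a limit.

(iii) If $s>\frac12\log m$, then $Y-\E Y\le2s\le4s^2/\log m$. Otherwise
\[
\log\E\,\e^{Y-\E Y}\le\E(\e^Y-1-Y)\le\frac{\e^s}2\E Y^2\le\frac{s^2}{2\sqrt m}\le\frac{4s^2}{\log m}.
\]

\subsection{Proof of Proposition \ref{prop:criterion}}\label{app:crit}

We first prove a variance bound in an arbitrary external field, by an argument of Bochner type; see \cite{BCDP} for that method. We then pass to exponential moments by Eldan's stochastic localization \cite{Eld}, in the Bayesian form of \cite{EM}.

\begin{lemma}\label{lem:var}
Under the hypothesis of Proposition \ref{prop:criterion}, let $h\in\mathbb R^V$, and let $\rho^h$ be the probability proportional to $\e^{h\cdot\sigma}\rho$. Then
\[
\Var_{\rho^h}(f)\le\sum_{x\in V}\frac{\delta_x(f)^2}{\cosh^2h_x}\qquad\text{for all }f.
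\]
\end{lemma}

\begin{proof}
Here $\E$ denotes expectation under $\rho^h$. Let $\pi_x$ be the operator which averages $\sigma_x$ with weights proportional to $\e^{h_x\sigma_x}$, and let $Q_x=1-\pi_x$. Put
\[
c_{xy}=\exp\Big(-\sum_{A\cap\{x,y\}\ne\emptyset}\psi_A\Big),\qquad c_x=c_{xx},\qquad\mathcal L=\sum_xc_xQ_x.
\]
The density of $c_{xy}\rho^h$ with respect to the product weights $\e^{h\cdot\sigma}$ does not involve $\sigma_x$ or $\sigma_y$. So $Q_x$ and $Q_y$ are commuting orthogonal projections in $L^2(c_{xy}\rho^h)$. It follows that $\mathcal L$ is symmetric and nonnegative in $L^2(\rho^h)$, that its kernel consists of the constants, and that
\[
g_{xy}:=\E(c_{xy}\,Q_xf\,Q_yf)=\E\big(c_{xy}(Q_xQ_yf)^2\big)\ge0,\qquad
\E(f\mathcal Lf)=\sum_xg_{xx}.
\]
Let $w_x=c_xQ_xf$. For $B\subset V$ put
\[
G(B)=\sum_{x,y\in B}g_{xy},\qquad K(B)=\E\Big[\Big(\sum_{x\in B}w_x\Big)^2\Big].
\]
We have $c_{xy}=c_xc_y\prod_{A\supset\{x,y\}}\e^{\psi_A}$, also when $x=y$. Write $\e^{\psi_A}=1+(\e^{\psi_A}-1)$ and expand the product. With $\mathcal A$ ranging over the nonempty families of subsets of $V$, and $B_{\mathcal A}=B\cap\bigcap_{A\in\mathcal A}A$, this gives
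\[
G(B)=K(B)+\sum_{\mathcal A}\E\Big[\prod_{A\in\mathcal A}(\e^{\psi_A}-1)\Big(\sum_{x\in B_{\mathcal A}}w_x\Big)^2\Big].
\]
Hence, with $b_{\mathcal A}=\prod_{A\in\mathcal A}(\e^{\|\psi_A\|_\infty}-1)$,
\[
|G(B)-K(B)|\le\sum_{\mathcal A}b_{\mathcal A}K(B_{\mathcal A}).
\]
The sum of $b_{\mathcal A}$ over the families all of whose members contain a given site is at most $\e^{1/4}-1<3/10$. Since $g_{xy}\ge0$, we deduce that
\[
\sum_{\mathcal A}b_{\mathcal A}G(B_{\mathcal A})\le\tfrac3{10}G(B).
\]

Let $\kappa$ be the least nonnegative number such that $K(B)\le\kappa G(B)$ for all $B$. It is finite, because $G(B)=0$ forces $w_x=0$ for all $x\in B$. The last two displays give $|G(B)-K(B)|\le\frac3{10}\kappa G(B)$. Therefore $\kappa\le1+\frac3{10}\kappa$, that is, $\kappa\le10/7$. It follows that
\[
\E\big((\mathcal Lf)^2\big)=K(V)\ge\tfrac47G(V)\ge\tfrac47\E(f\mathcal Lf).
\]
This holds for all $f$, so every nonzero eigenvalue of $\mathcal L$ is at least $4/7$. Thus $\Var_{\rho^h}(f)\le\frac74\sum_xg_{xx}$. Finally,
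\[
g_{xx}=\E\big(c_x\,\pi_x[(Q_xf)^2]\big)\le\frac{\e^{1/4}\,\delta_x(f)^2}{4\cosh^2h_x},
\]
and $7\e^{1/4}<16$.
\end{proof}

The case $h=0$ is the variance bound of the proposition. For the exponential bound, fix $F$, write $\delta_x=\delta_x(F)$, and assume first that $\delta_x\le1/6$ for all $x$.

Let $\sigma\sim\rho$ and $Y(t)=t\sigma+B(t)$, where $B$ is an independent standard Brownian motion in $\mathbb R^V$. The conditional law of $\sigma$ given $(Y(s))_{s\le t}$ is $\rho^{Y(t)}$. Hence $Z_t=\rho^{Y(t)}(F)-\rho(F)$ is a bounded continuous martingale. It converges to $F(\sigma)-\rho(F)$, because $Y(t)/t\to\sigma$.

The gradient of $h\mapsto\rho^h(F)$ is the vector $\Cov_{\rho^h}(F,\sigma)$. By Lemma \ref{lem:var}, $\Var_{\rho^h}(a\cdot\sigma)\le4$ for every unit vector $a$. So the squared norm of this gradient is at most $4\Var_{\rho^h}(F)$. A second use of the lemma bounds the quadratic variation:
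\[
\langle Z\rangle_\infty\le4\sum_x\delta_x^2\,I_x,\qquad
I_x=\int_0^\infty\frac{dt}{\cosh^2(t+\sigma_xB_x(t))}.
\]
The processes $\sigma_xB_x$ are independent standard Brownian motions, so the $I_x$ are independent. The variable $\zeta_x=\sup_t(-2\sigma_xB_x(t)-t)$ is exponential with mean $2$, and
\[
I_x\le\int_0^\infty\min(1,4\e^{\zeta_x-t})\,dt\le\zeta_x+3.
\]
Thus $\E\,\e^{uI_x}\le\e^{3u}/(1-2u)\le\e^{7u}$ for $0\le u\le1/4$. We may take $u=8\delta_x^2$. Since $\exp(2Z-2\langle Z\rangle)$ is a supermartingale, the Cauchy--Schwarz inequality gives
\[
\E\,\e^{Z_\infty}\le\big(\E\,\e^{2\langle Z\rangle_\infty}\big)^{1/2}\le\exp\Big(28\sum_x\delta_x^2\Big).
\]

For general $F$, let $F'$ be obtained by setting to $+1$ the spins in $V'=\{x:\delta_x>1/6\}$. Its oscillations vanish on $V'$ and are at most $\delta_x$ elsewhere. Moreover,
\[
F-\rho(F)\le F'-\rho(F')+2\sum_{x\in V'}\delta_x\le F'-\rho(F')+12\sum_{x\in V'}\delta_x^2.
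\]
The first case, applied to $F'$, completes the proof. \qed

\end{document}
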